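# VaR Additivity Beyond the Cauchy Law: Independent Risks with a Prescribed Q–Q Plot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-at-Risk (VaR) is additive at every level for co-monotonic risks, and also for independent Cauchy risks. We show that the second phenomenon does not require the margins to be rescaled copies of one another. For every increasing homeomorphism $\varphi$ of the line there are i.i.d. continuous variables $X,X'$ with $X+\varphi(X')\overset{d}{=}X+\varphi(X)$, so that VaR is additive for $(X,\varphi(X'))$ at all levels. More generally, an increasing curve in $\mathbb R^n$ carries the quantile–quantile plot of an independent, VaR additive, non-co-monotonic vector if and only if at least two of its coordinates are unbounded above and at least two are unbounded below. The same criterion holds for every fully supported copula whose tail dependence coefficients satisfy an explicit inequality, including the non-singular Gaussian and the Gumbel copulas. We also find all solutions when the curve is strictly increasing with positive, non-lattice limiting slopes, and the copula is fully supported and tail independent at a polynomial rate. They form a two-parameter family, and each tail of the aggregate is inversely proportional to the Shannon entropy of the limiting slopes at that end.

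## 1 Introduction

### 1.1 Motivation and related literature

A random vector $\mathbf X=(X_1,\dots,X_n)$ with aggregate $S=\sum_iX_i$ is *VaR additive* if
$$\mathrm{VaR}_p[S]=\sum_{i=1}^n\mathrm{VaR}_p[X_i]\qquad\text{for all }p\in(0,1).$$
Equivalently, $S$ has the law of the co-monotonic sum with the same margins. For integrable risks this forces $\mathbf X$ to be co-monotonic (Cheung, 2010; Mao and Hu, 2011), and an inequality at all levels is already enough (Imamura and Kato, 2026). Mohammed (2025) reached the same conclusion for sub-additive non-negative risks without any moment condition. Chen et al. (2026) extended both results to risks that are integrable on one side.

Mohammed (2025) also points out why some hypothesis must remain: two independent Cauchy variables are VaR additive. That paper shows at the same time that *super*-additivity at all levels is compatible with margins of very different shapes, a theme developed further by Chen et al. (2026). This suggests a question. Can independent risks of different shapes be *exactly* VaR additive, and if so, how may their shapes be related?

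All independent examples known to us have affinely related margins. They come from the equation $Z\overset{d}{=}\sum_i\theta_iZ_i$, with i.i.d. $Z_i$ and positive weights summing to one. Its non-degenerate solutions are the Cauchy laws, together with semi-stable laws when the $\log\theta_i$ lie in a lattice; see Kagan et al. (1973), and Alsmeyer and Meiners (2013) for random weights. Pillai and Meng (2016) give dependent solutions, again with Cauchy margins.

Margins of different shapes lead to a non-linear recursive distributional equation, in the sense of Aldous and Bandyopadhyay (2005), which characteristic functions no longer simplify. Every point mass solves it and every integrable solution is co-monotonic. A direct compactness argument therefore yields nothing of interest.

### 1.2 Contributions

We describe the relation between the margins by their *profile*, the increasing curve that carries their quantile–quantile (Q–Q) plot. There are two main results.

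First, we determine which profiles occur (Theorem 3.4). Under independence, or any copula satisfying Assumption 3.1, a profile belongs to a non-co-monotonic VaR additive vector exactly when two of its coordinates are unbounded above and two are unbounded below. Necessity is a two-sided form of a theorem of Mohammed (2025), and sufficiency is the new part. In particular, every increasing homeomorphism of the line is the Q–Q plot of an independent VaR additive pair (Corollary 3.6).

Second, under the regularity conditions of Assumption 4.1, we classify the solutions (Theorem 4.4). Each is determined by a location parameter and a conserved quantity $d>0$. The two tails of the aggregate are asymptotic to $d/(H_\pm|t|)$, where $H_\pm$ are the entropies of the limiting slopes of the profile. For a straight line and independent risks, this is the classical characterization of the Cauchy law.

| Profile | Copula | Non-co-monotonic VaR additive laws |
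|---|---|---|
| Not admissible (Definition 1.1) | Arbitrary | None (Proposition 2.2) |
| Admissible | Assumption 3.1 | Exist (Theorem 3.4) |
| Assumption 4.1(b), (c) | Assumption 4.1(a) | Exactly a two-parameter family (Theorem 4.4) |

*Table 1: Overview of the results.*

### 1.3 Setting, notation and preliminaries

Let $n\ge2$. VaR is the left quantile. For a law $\mu$ on $\mathbb R$ we write $F_\mu$, $\overline F_\mu$ and $Q_\mu$ for its distribution, survival and left quantile functions. The set of laws on $[-N,N]$, with the weak topology, is $\mathcal P_N$. A vector is co-monotonic if it is concentrated on a set that is totally ordered componentwise.

Fix a copula $C$ and a vector $\mathbf U=(U_1,\dots,U_n)$ with distribution $C$. We say that $C$ has *full support* if $\mathbf U$ charges every non-empty open subset of $(0,1)^n$.

**Definition 1.1.** A *profile* is a tuple $f=(f_1,\dots,f_n)$ of non-decreasing functions on $\mathbb R$ with $\sum_if_i(s)=s$. A vector $\mathbf X$ *has profile* $f$ if
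$$\mathrm{VaR}_p[X_i]=f_i\Big(\sum_j\mathrm{VaR}_p[X_j]\Big)\qquad\text{for all }i\text{ and }p.$$
The profile is *admissible* if at least two $f_i$ are unbounded above and at least two are unbounded below.

Each $f_i$ is $1$-Lipschitz. Every random vector has a profile, by the usual representation of co-monotonic variables as functions of their sum (Denneberg, 1994).

Fix a profile $f$. For a law $\mu$, put
$$Z_i=Q_\mu(U_i),\qquad X_i=f_i(Z_i),\qquad S=\sum_iX_i,$$
and let $T\mu$ be the law of $S$. We write $\mathbf X^\mu$ and $S^\mu$ when the dependence on $\mu$ matters. Since $\mathrm{VaR}_p[X_i]=f_i(Q_\mu(p))$, the marginal VaRs add up to $Q_\mu(p)$. Hence every vector with copula $C$ and profile $f$ is distributed as $\mathbf X^\mu$ for exactly one $\mu$, the law of its co-monotonic sum. Moreover,
$$\mathbf X^\mu\text{ is VaR additive}\iff T\mu=\mu. \tag{1.1}$$
We call such a $\mu$ a *fixed point*.

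**Lemma 1.2.**

(i) If $\mu_k\to\mu$ weakly, then $\mathbf X^{\mu_k}\to\mathbf X^\mu$ almost surely. In particular, $T$ is continuous.

(ii) $T$ maps $\mathcal P_N$ into itself and preserves the mean there.

(iii) If $C$ has full support and two components of $\mathbf X^\mu$ are non-degenerate, then $\mathbf X^\mu$ is not co-monotonic.

*Proof.* Quantile functions converge outside a countable set, which gives (i). Part (ii) follows from monotonicity and $\sum_if_i(s)=s$. For (iii), let $X_i$ and $X_j$ be non-degenerate. Choose $p<q$ such that both have a strictly larger quantile at $q$ than at $p$. The events $\{U_i<p,\,U_j>q\}$ and $\{U_i>q,\,U_j<p\}$ have positive probability, and values of $\mathbf X^\mu$ on the first are not comparable with values on the second. ∎

**Remark 1.3.** Subtracting $f_i(0)$ from each $f_i$ only translates the components and leaves $S$ unchanged. In the general arguments below we therefore assume $f_i(0)=0$, so that $|X_i|\le|Z_i|$. We also use *reflection*. Replacing $\mathbf U$ by $\mathbf 1-\mathbf U$, $f_i(s)$ by $-f_i(-s)$ and $\mu$ by its mirror image replaces $\mathbf X$ by $-\mathbf X$ almost surely, and it preserves fixed points.

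Section 2 derives a conservation law and the necessary condition. Section 3 proves existence, Section 4 gives the classification, and Section 5 concludes. Two analytic lemmas are proved in the Appendix.

## 2 A conservation law and a necessary condition

Suppose that a total capital $t$ is split so that line $i$ receives $f_i(t)$. The total deficit, the total surplus, and the amount that can be netted between lines are
$$A_t=\sum_i\big(X_i-f_i(t)\big)^+,\qquad B_t=\sum_i\big(f_i(t)-X_i\big)^+,\qquad M_t=A_t\wedge B_t .$$
Since $A_t-B_t=S-t$,
$$M_t=A_t-(S-t)^+. \tag{2.1}$$
Define
$$D_\mu(t)=\mathbb E[M_t]\in[0,\infty].$$
For integrable risks, $D_\mu$ is the difference between the stop-loss transforms of the co-monotonic and the actual sum (Dhaene et al., 2002). It can remain finite when both transforms are infinite. The next lemma is a stop-loss counterpart of the alignment identity of Mohammed (2025).

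**Lemma 2.1.**

(i) Either $D_\mu\equiv\infty$, or $D_\mu$ is finite and
$$D_\mu(t)-D_\mu(s)=\int_s^t\big(F_\mu(x)-F_{T\mu}(x)\big)\,dx,\qquad s<t .$$
In the finite case, $\mu$ is a fixed point if and only if $D_\mu$ is constant.

(ii) If $D_\mu\equiv0$, then $\mathbf X^\mu$ is co-monotonic.

*Proof.* (i) The variable $A_s-A_t$ is a sum of bounded functions of the individual $Z_i$. Its mean is therefore unchanged if every $Z_i$ is replaced by $Z_1$. Since $\sum_i(f_i(z)-f_i(t))^+=(z-t)^+$, that mean is $\int_s^t\overline F_\mu$. The mean of $(S-s)^+-(S-t)^+$ is $\int_s^t\overline F_{T\mu}$. By (2.1), $M_t-M_s$ is bounded and has the stated mean. The last assertion follows from the right-continuity of distribution functions.

(ii) Almost surely $M_t=0$ for all rational $t$, and hence for all real $t$. At $t=S$ we have $A_t=B_t$, so both vanish. Thus $X_i=f_i(S)$ for every $i$. ∎

Mohammed (2025) proved that a non-negative vector which is super-additive but not additive has two components of infinite mean. Flooring the components gives the following two-sided version.

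**Proposition 2.2.** Let $C$ be any copula and let $\mu$ be a fixed point. Suppose that at most one of the $\mathbb E[X_i^+]$ is infinite, or that at most one of the $\mathbb E[X_i^-]$ is infinite. Then $D_\mu\equiv0$.

Consequently, if $\mathbf X^\mu$ is VaR additive and not co-monotonic, then $f$ is admissible and the support of $\mu$ is unbounded in both directions.

*Proof.* After reflecting and relabelling, we may assume that $X_2^+,\dots,X_n^+$ are integrable. For $r\in\mathbb R$, let $\mu_r$ have quantile function $Q_\mu\vee r$. Then $S^{\mu_r}\ge S^\mu\vee r$, and the right-hand side has law $\mu_r$. Hence $F_{T\mu_r}\le F_{\mu_r}$. Also $D_{\mu_r}(r)=0$, because the floored vector has no surplus at $t=r$. By Lemma 2.1, $D_{\mu_r}$ is finite and non-decreasing.

Let $t>r$, and keep the notation $Z_i,X_i$ for the unfloored variables. On $\{Z_1\le t\}$, the deficit of the floored vector equals $\sum_{i\ge2}(X_i-f_i(t))^+$. On $\{Z_1>t\}$, its surplus is at most $\sum_{i\ge2}(f_i(t)-f_i(r))$. Since $\mathbb P(Z_1>t)=\mathbb P(Z_i>t)$,
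$$D_{\mu_r}(t)\le\sum_{i\ge2}\mathbb E\big[(X_i-f_i(r))\mathbf 1_{\{Z_i>t\}}\big]\longrightarrow0\qquad(t\to\infty).$$
Thus $D_{\mu_r}\equiv0$. Letting $r\to-\infty$, Fatou's lemma gives $D_\mu\equiv0$. The last assertion follows from Lemma 2.1(ii). ∎

**Remark 2.3.** Admissibility cannot be sufficient for all copulas. Suppose $C(u,\dots,u)=u$ for some $u\in(0,1)$. Then the events $\{U_i\le u\}$ coincide almost surely, so $M_t=0$ at $t=Q_\mu(u)$. By Lemma 2.1, every VaR additive vector with this copula is co-monotonic.

## 3 Existence of VaR additive vectors

### 3.1 The condition on the copula

We measure tail dependence in the same direction and in opposite directions by
$$\lambda=\max_{i\ne j}\limsup_{u\downarrow0}\frac{\mathbb P(U_i\le u,\,U_j\le u)\vee\mathbb P(U_i>1-u,\,U_j>1-u)}{u},$$
$$\lambda'=\max_{i\ne j}\limsup_{u\downarrow0}\frac{\mathbb P(U_i>1-u,\,U_j\le u)}{u}.$$

**Assumption 3.1.** The copula $C$ has full support and $\lambda+2(n-1)\lambda'<1$.

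**Example 3.2.** We have $\lambda=\lambda'=0$ for the independence copula, for non-singular Gaussian copulas, and for every copula with a positive bounded density. Gumbel copulas, and Clayton copulas with positive parameter, have $\lambda'=0$ and $\lambda<1$ (McNeil et al., 2015). All of these satisfy Assumption 3.1 in every dimension.

For $i\neq j$, put
$$\pi_{ij}(u,v)=\mathbb P\big(U_i\vee U_j>1-u,\ \min_kU_k>v\big).$$
Inclusion–exclusion and a union bound give
$$\pi_{ij}(u,u)\ge\big(2-\lambda-2(n-1)\lambda'-o(1)\big)\,u\qquad(u\downarrow0).$$
Under Assumption 3.1 we can therefore fix $u_0\in(0,\tfrac12)$ such that
$$(1-u)\,\pi_{ij}(u,u)>u\qquad\text{for all }0<u\le u_0\text{ and }i\ne j, \tag{3.1}$$
both for $\mathbf U$ and for $\mathbf 1-\mathbf U$. For two independent risks, $\pi_{12}(u,u)=2u-3u^2$ and $u_0=\tfrac15$ will do.

### 3.2 Approximate solutions and the existence theorem

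Bounded fixed points are co-monotonic, so the equation has to be modified on a bounded interval. We inject mass at the two endpoints, at rates that depend on the law itself and that enforce a normalization. Imposing a normalization on a truncated domain and then enlarging the domain is familiar from the construction of travelling fronts (Berestycki et al., 1985).

**Lemma 3.3.** For each large integer $N$, let $e_N^-,e_N^+:\mathcal P_N\to[0,1]$ be continuous, with $e_N^-+e_N^+\le1$.

(i) There is $\mu_N\in\mathcal P_N$ such that, with $\varepsilon_N^\pm=e_N^\pm(\mu_N)$,
$$\mu_N=(1-\varepsilon_N^--\varepsilon_N^+)\,T\mu_N+\varepsilon_N^-\delta_{-N}+\varepsilon_N^+\delta_N. \tag{3.2}$$

(ii) If $\varepsilon_N^-=\varepsilon_N^+=0$, then $D_{\mu_N}\equiv0$. If $\varepsilon_N^+=0<\varepsilon_N^-$, then $\mu_N=\delta_{-N}$. If $\varepsilon_N^-=0<\varepsilon_N^+$, then $\mu_N=\delta_N$.

Pass to a subsequence along which $\varepsilon_N^\pm$ converge and $\mu_N$ converges weakly to a law $\mu$ on $[-\infty,\infty]$. Put $q_\pm=\mu(\{\pm\infty\})$.

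(iii) $Q_{\mu_N}(u)\to\infty$ for $u>1-q_+$, and $Q_{\mu_N}(u)\to-\infty$ for $u<q_-$. If $i\ne j$ and $f_i,f_j$ are unbounded above, then
$$q_+\ge(1-q_-)\,\pi_{ij}(q_+,q_-). \tag{3.3}$$

(iv) If $q_-=q_+=0$, then $\varepsilon_N^\pm\to0$ and $T\mu=\mu$.

*Proof.* (i) By Lemma 1.2, the right-hand side of (3.2) defines a continuous self-map of the compact convex set $\mathcal P_N$. The Schauder–Tychonoff theorem gives $\mu_N$.

(ii) The first case is Proposition 2.2. In the other two, take means in (3.2). Since $T$ preserves the mean,
$$(\varepsilon_N^-+\varepsilon_N^+)\int s\,\mu_N(ds)=N(\varepsilon_N^+-\varepsilon_N^-).$$
The mean of $\mu_N$ is then $-N$ or $N$, respectively, and this determines $\mu_N$.

(iii) The limits of the quantiles follow from the portmanteau theorem. The same theorem shows that $Q_{\mu_N}(u)$ is bounded below in $N$ when $u>q_-$, and that $\varepsilon^\pm:=\lim\varepsilon_N^\pm$ satisfy $\varepsilon^\pm\le q_\pm$.

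On the event defining $\pi_{ij}(q_+,q_-)$, all components of $\mathbf X^{\mu_N}$ thus stay bounded below, and at least one tends to $\infty$. Hence $S^{\mu_N}\to\infty$ on that event. For each real $x$, equation (3.2) and Fatou's lemma give
$$\mu([x,\infty])\ge\varepsilon^++(1-\varepsilon^--\varepsilon^+)\,\pi_{ij}(q_+,q_-)\ge(1-q_-)\,\pi_{ij}(q_+,q_-).$$
Let $x\to\infty$.

(iv) Here $\varepsilon^\pm\le q_\pm=0$, and $\mu_N\to\mu$ weakly on $\mathbb R$. Pass to the limit in (3.2), using Lemma 1.2(i). ∎

**Theorem 3.4.** Let $C$ satisfy Assumption 3.1 and let $f$ be a profile. The following are equivalent:

(i) some vector with copula $C$ and profile $f$ is VaR additive and not co-monotonic;

(ii) $f$ is admissible.

Moreover, let $f$ be admissible, let $u_-,u_+\in(0,u_0]$, and let $a<b$ satisfy $f_i(a)<f_i(b)$ for at least two indices $i$. Then the vector in (i) can be chosen so that the law $\mu$ of its aggregate satisfies
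$$\mu((-\infty,a))\le u_-\le\mu((-\infty,a]),\qquad\mu((b,\infty))\le u_+\le\mu([b,\infty)). \tag{3.4}$$

*Proof.* Proposition 2.2 gives (i) ⇒ (ii). Conversely, let $f$ be admissible. Then points $a<b$ as in the statement exist. For $N>|a|\vee|b|$, define
$$\chi_N^-(s)=1\wedge N(a-s)^+,\qquad\chi_N^+(s)=1\wedge N(s-b)^+,\qquad e_N^\pm(\nu)=\Big(u_\pm-\int\chi_N^\pm\,d\nu\Big)^+ .$$
Take $\mu_N$ and $\mu$ from Lemma 3.3.

*Step 1: both injection rates are positive.* If both vanished, $\mu_N$ would charge $(-\infty,a)$ and $(b,\infty)$. Two components of $\mathbf X^{\mu_N}$ would then be non-degenerate. But $D_{\mu_N}\equiv0$ would make this vector co-monotonic, contrary to Lemma 1.2(iii).

If only $\varepsilon_N^+$ vanished, then $\mu_N=\delta_{-N}$, which gives $\varepsilon_N^+=u_+>0$. The remaining case is symmetric. Both rates are therefore positive, and
$$\int\chi_N^\pm\,d\mu_N=u_\pm-\varepsilon_N^\pm. \tag{3.5}$$

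*Step 2: no mass escapes.* For $\eta>0$, equation (3.5) gives
$$\mu((b+\eta,\infty])\le\liminf_N\mu_N((b+\eta,\infty))\le u_+ .$$
Hence $\mu((b,\infty])\le u_+$, and likewise $\mu([-\infty,a))\le u_-$. In particular, $q:=q_-\vee q_+\le u_0$.

Suppose $q>0$. By reflection we may assume $q=q_+$. Choose $i\ne j$ with $f_i,f_j$ unbounded above. Then (3.3) and (3.1) yield
$$q\ge(1-q_-)\,\pi_{ij}(q,q_-)\ge(1-q)\,\pi_{ij}(q,q)>q,$$
a contradiction. Thus $q_-=q_+=0$.

*Step 3: the limit has the required properties.* By Lemma 3.3(iv), $T\mu=\mu$ and $\varepsilon_N^\pm\to0$. Now (3.5) gives
$$\mu([b,\infty))\ge\limsup_N\mu_N([b,\infty))\ge u_+,$$
and similarly at $a$. Together with Step 2, this proves (3.4). Two components of $\mathbf X^\mu$ are therefore non-degenerate. The vector is VaR additive by (1.1), and it is not co-monotonic by Lemma 1.2(iii). ∎

### 3.3 Regularity and examples

**Proposition 3.5.** Let $C$ have full support, let every $f_i$ be strictly increasing, and let $\mu$ be a non-degenerate fixed point. Then the support of $\mu$ is $\mathbb R$. If $C$ is the independence copula, then $\mu$ has no atoms.

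*Proof.* By Lemma 1.2(iii) and Proposition 2.2, the support is unbounded in both directions. Let $a<b$ belong to it. The preimage under $Q_\mu$ of any neighbourhood of $a$, or of $b$, contains an open interval. Since $C$ has full support, the point $f_1(a)+\sum_{i\ge2}f_i(b)$ belongs to the support of $T\mu=\mu$. This point lies strictly between $a$ and $b$, so the support has no gaps.

Now assume independence, and suppose that the largest atom of $\mu$ has mass $\beta>0$ and is located at $s$. Put $W=X_2+\dots+X_n$. Then
$$\beta=\int\mathbb P(X_1=s-w)\,\mathbb P(W\in dw).$$
The integrand is at most $\beta$, because $f_1$ is injective. Hence $s-W$ lies almost surely among the finitely many atoms of $X_1$ of mass $\beta$. This is impossible, since the support of $W$ contains a translate of the infinite support of $X_2$. ∎

**Corollary 3.6.** Let $\varphi$ be an increasing homeomorphism of $\mathbb R$, and let $x<y$. There are i.i.d. variables $X,X'$ with a continuous, strictly increasing distribution function $F$ such that $F(x)=\tfrac15$, $F(y)=\tfrac45$ and
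$$X+\varphi(X')\overset{d}{=}X+\varphi(X).$$
In particular, the independent pair $(X,\varphi(X'))$ is VaR additive.

*Proof.* Take $f_1=(\mathrm{id}+\varphi)^{-1}$ and $f_2=\varphi\circ f_1$. Apply Theorem 3.4 with $u_\pm=\tfrac15$, $a=x+\varphi(x)$ and $b=y+\varphi(y)$, and then Proposition 3.5. Set $X=f_1(Z_1)$ and $X'=f_1(Z_2)$. ∎

**Example 3.7.** Take the independence copula. In each case below all components are non-degenerate, because $\mu$ is unbounded in both directions.

(1) *Very heavy tails.* Let $\varphi=\sinh$ in Corollary 3.6. Proposition 2.2 gives $\mathbb E|X|=\infty$, so the second risk satisfies $\mathbb E\log(1+|\varphi(X')|)=\infty$. Exact additivity is thus not confined to tail index one.

(2) *One-sided components.* The profile $\tfrac12(s^+,s^+,-s^-,-s^-)$ is admissible. It yields four independent risks that are VaR additive, two non-negative and two non-positive.

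(3) *A bounded component.* Let $f_3(s)=\tfrac12\arctan s$ and $f_1(s)=f_2(s)=\tfrac12(s-f_3(s))$. This gives a VaR additive triple with $X_3$ bounded. By Proposition 2.2, the pair $(X_1,X_3)$ is not VaR additive. For non-negative risks, by contrast, additivity passes to every sub-portfolio (Mohammed, 2025).

## 4 Classification of the solutions

### 4.1 Assumptions and tail estimates

Write $V_i=U_i\wedge(1-U_i)$.

**Assumption 4.1.**

(a) $C$ has full support, and there are $K,\kappa>0$ such that $\mathbb P(V_i\le u,\,V_j\le u)\le Ku^{1+\kappa}$ for all $u\ge0$ and $i\ne j$.

(b) Each $f_i$ is strictly increasing, and $f_i(s)/s\to\theta_i^\pm>0$ as $s\to\pm\infty$.

(c) For each sign, the numbers $\log\theta_1^\pm,\dots,\log\theta_n^\pm$ are not all integer multiples of a single real number.

Part (a) holds for every positive bounded copula density. It also holds for non-singular Gaussian copulas. Indeed, two standard normal variables with correlation $r$ both exceed $z$ in absolute value with probability at most $4e^{-z^2/(1+|r|)}$, while each does so with probability $e^{-(1+o(1))z^2/2}$.

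The limiting slopes at each end form a probability vector, with entropy
$$H_\pm=-\sum_i\theta_i^\pm\log\theta_i^\pm>0 .$$

Let $Y^\mu$ be the second largest of $|Z_1|,\dots,|Z_n|$, and let $g_\mu(t)=\mu(\{s:|s|>t\})$. The inequality $|Z_i|>t$ implies $V_i\le g_\mu(t)$. Also, a component with the largest $|Z_i|$ contributes to at most one of $A_0$ and $B_0$. Under (a), therefore,
$$\mathbb P(Y^\mu>t)\le n^2K\,g_\mu(t)^{1+\kappa},\qquad M_0\le(n-1)Y^\mu. \tag{4.1}$$

**Lemma 4.2.** Under Assumption 4.1(a) and (b), there is $\varepsilon_0>0$ with the following property. If $\mathcal M$ is a tight family of laws, each satisfying $\mu\ge(1-\varepsilon_0)T\mu$ as measures, then $\{Y^\mu:\mu\in\mathcal M\}$ is uniformly integrable.

**Lemma 4.3.** Under Assumption 4.1, let $\nu$ be any law with $\mathbb E[Y^\nu]<\infty$, and let $0\le d<\infty$. Then, as $t\to\infty$,
$$D_\nu(t)\to d\iff t\,\overline F_\nu(t)\to d/H_+,$$
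$$D_\nu(-t)\to d\iff t\,F_\nu(-t)\to d/H_- .$$

Both lemmas are proved in Appendix A.

### 4.2 The two-parameter family

The solutions have no mean, so we need another location parameter. The *centre* of a law $\mu$ is the unique $m\in\mathbb R$ with $\int\arctan(s-m)\,\mu(ds)=0$.

**Theorem 4.4.** Let Assumption 4.1 hold.

(i) For each $m\in\mathbb R$ and $d\in(0,\infty)$ there is exactly one fixed point $\mu_{m,d}$ with centre $m$ and $D_{\mu_{m,d}}\equiv d$. Every non-degenerate fixed point is of this form.

(ii) The law $\mu=\mu_{m,d}$ satisfies
$$\lim_{t\to\infty}t\,\overline F_\mu(t)=\frac d{H_+},\qquad\lim_{t\to\infty}t\,F_\mu(-t)=\frac d{H_-}. \tag{4.2}$$

(iii) For fixed $d$, the laws $\mu_{m,d}$ increase with $m$ in first-order stochastic dominance.

Step 2 below compares two solutions through their maximum. This device comes from the theory of order-preserving conservative maps (Kružkov, 1970; Crandall and Tartar, 1980).

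*Proof.* *Step 1: tails.* Let $\mu$ be a non-degenerate fixed point. Lemma 4.2 with $\mathcal M=\{\mu\}$ gives $\mathbb E[Y^\mu]<\infty$, so $D_\mu(0)<\infty$ by (4.1). By Lemma 2.1(i), $D_\mu$ is a finite constant $d$. Lemmas 1.2(iii) and 2.1(ii) show that $d>0$. Lemma 4.3 now gives (4.2).

*Step 2: fixed points with the same $d$ are ordered.* Let $\mu,\nu$ be fixed points with $D_\mu\equiv D_\nu\equiv d>0$. Let $\omega$ have quantile function $Q_\mu\vee Q_\nu$, so that $F_\omega=F_\mu\wedge F_\nu$. Then $\omega$ also satisfies (4.2). Hence $\mathbb E[Y^\omega]<\infty$ by (4.1), and $D_\omega$ tends to $d$ at both ends by Lemma 4.3.

On the other hand, $S^\omega\ge S^\mu\vee S^\nu$, so $F_{T\omega}\le F_\omega$ and $D_\omega$ is non-decreasing. It must therefore be constant, and $\omega$ is a fixed point.

After exchanging $\mu$ and $\nu$ if necessary, $F_\omega(0)=F_\mu(0)$. Then
$$\mathbb P(S^\mu\le0<S^\omega)=F_\mu(0)-F_\omega(0)=0. \tag{4.3}$$
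Suppose that $Q_\nu(u)>Q_\mu(u)$ for some $u$, and put $\eta=f_1(Q_\nu(u))-f_1(Q_\mu(u))>0$. By Proposition 3.5, $Q_\mu$ and $Q_\nu$ are continuous and map $(0,1)$ onto $\mathbb R$. We can thus choose $v$ with
$$f_1(Q_\mu(u))+\sum_{i\ge2}f_i(Q_\mu(v))=-\eta/2 .$$
Then $S^\mu<0<S^\omega$ whenever $\mathbf U$ is close to $(u,v,\dots,v)$. Since $C$ has full support, this contradicts (4.3). Hence $Q_\nu\le Q_\mu$.

Because $\arctan$ is strictly increasing, the centre of $\nu$ is at most that of $\mu$, with equality only if $\nu=\mu$. This proves uniqueness and (iii).

*Step 3: approximate solutions with given $m$ and $d$.* For $N\ge|m|+1$ and $\nu\in\mathcal P_N$, define
$$c(\nu)=\int\arctan(s-m)\,\nu(ds),\qquad e(\nu)=\Big(1-\frac{D_\nu(0)}d\Big)^+,\qquad w_N(\nu)=1\wedge\Big(\frac12-Nc(\nu)\Big)^+ .$$
These functions are continuous on $\mathcal P_N$, by Lemma 1.2(i) and bounded convergence. Apply Lemma 3.3 with $e_N^+=e\,w_N$ and $e_N^-=e\,(1-w_N)$.

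If $e(\mu_N)=0$, then $D_{\mu_N}\equiv0$, which gives $e(\mu_N)=1$. So $e(\mu_N)>0$. If $w_N(\mu_N)=0$, then $\mu_N=\delta_{-N}$ and $c(\mu_N)\le-\pi/4$, which gives $w_N(\mu_N)=1$. The value $w_N(\mu_N)=1$ is excluded in the same way. Consequently,
$$|c(\mu_N)|<\frac1{2N},\qquad D_{\mu_N}(0)=d\,(1-\varepsilon_N^--\varepsilon_N^+). \tag{4.4}$$

*Step 4: passage to the limit.* The limit $\mu$ on $[-\infty,\infty]$ has $c(\mu)=0$, so $q_\pm<1$. Suppose that $q_-$ and $q_+$ are both positive. Then the event $\{U_1>1-q_+,\,U_2<q_-\}$ has positive probability. On it, the variable $M_0$ computed for $\mu_N$ tends to $\infty$. By Fatou's lemma this contradicts (4.4).

By reflection we may therefore assume $q_-=0$. Inequality (3.3) becomes
$$q_+\ge\mathbb P(U_1\vee U_2>1-q_+).$$
For $0<q_+<1$, full support makes the right-hand side larger than $q_+$. Hence $q_+=0$.

By Lemma 3.3(iv), $\mu$ is a fixed point and $\varepsilon_N^\pm\to0$. Its centre is $m$. Along the subsequence the laws $\mu_N$ are tight, and they eventually satisfy the hypothesis of Lemma 4.2. By (4.1), the corresponding variables $M_0$ are uniformly integrable. They converge almost surely, so (4.4) gives $D_\mu(0)=d$. Thus $D_\mu\equiv d$. ∎

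### 4.3 Consequences

**Corollary 4.5.** Let $C$ satisfy Assumption 4.1(a). Let $\theta_1,\dots,\theta_n$ be positive weights with sum one whose logarithms satisfy the non-lattice condition (c). Up to location and scale, there is exactly one non-degenerate law $\mu$ such that variables $Z_i$ with copula $C$ and common law $\mu$ satisfy
$$\sum_i\theta_iZ_i\overset{d}{=}Z_1 .$$

*Proof.* Take $f_i(s)=\theta_is$. A map $s\mapsto a+bs$ with $b>0$ preserves fixed points and multiplies $d$ by $b$. The centre can then be adjusted through $a$. Apply Theorem 4.4(i). ∎

Under independence this law is the Cauchy law, and scale $\sigma$ corresponds to $d=\sigma H_+/\pi$. The corollary supplies a counterpart for each non-singular Gaussian copula and each such set of weights.

**Example 4.6.** Consider independent pairs with $X_2\overset{d}{=}\varphi(X_1)$, where $\varphi(x)=2x$ for $x\ge0$ and $\varphi(x)=9x$ for $x<0$. The limiting slopes are $(\tfrac13,\tfrac23)$ and $(\tfrac1{10},\tfrac9{10})$, and both satisfy (c). By (4.2), every non-degenerate VaR additive pair of this kind has
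$$\lim_{t\to\infty}\frac{\mathbb P(S>t)}{\mathbb P(S\le-t)}=\frac{H_-}{H_+}=\frac{\log10-\frac9{10}\log9}{\log3-\frac23\log2}\approx0.511 .$$
The equal tails of the Cauchy law thus reflect the fact that a straight line has the same entropy at both ends.

**Remark 4.7.** Uniqueness fails without (c). Take two independent risks and $f_1(s)=f_2(s)=s/2$. The function
$$\psi(\xi)=\sum_{k\in\mathbb Z}2^{-k}\big(1-\cos(2^k\xi)\big)$$
satisfies $\psi(2\xi)=2\psi(\xi)$. The semi-stable law with characteristic function $e^{-\psi}$ is therefore a symmetric fixed point. It is not Cauchy, since its Lévy measure is discrete. By Lemmas 4.2 and 2.1, its function $D$ is a finite positive constant. A centred Cauchy law of suitable scale has the same constant and the same centre.

## 5 Conclusions

Independent risks of different shapes can be VaR additive at every level. The only restriction on their profile is that two coordinates be unbounded at each end, and the same holds for every copula satisfying Assumption 3.1. Under Assumption 4.1, the expected amount that can be netted between lines is finite and does not depend on the total capital. Together with a location parameter, it determines the solution.

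Three questions are left open. We do not know whether full support alone suffices in Theorem 3.4; the tail inequality is used only to stop mass from escaping to infinity. We have not classified the solutions outside Assumption 4.1, for instance for $\varphi(x)=x^3$. Finally, our construction prescribes the relation between the margins rather than a margin itself, and it remains to decide which individual laws have a non-degenerate independent VaR additive partner.

## Appendix A Proofs of Section 4

In both proofs, $i^*$ is a random index at which $|Z_i|$ is largest. Thus $|X_i|\le Y$ for $i\ne i^*$, where $Y$ is the second largest of the $|Z_i|$.

### A.i Proof of Lemma 4.2

Fix $\beta$ with $1/(1+\kappa)<\beta<1$. Since $\sum_i(\theta_i^\pm)^\beta>1$, there are $\rho>1$ and $s_0>0$ such that
$$\sum_i\big(f_i(s)/s\big)^\beta\ge\rho\qquad\text{for }|s|\ge s_0 .$$
Choose $\varepsilon_0,\eta\in(0,1)$ with $(1-\varepsilon_0)(\rho-\eta)>1$.

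For $R>0$, let $\phi(s)=(|s|\wedge R)^\beta$. This function is even and sub-additive, and $\phi(\theta s)\ge\theta^\beta\phi(s)$ for $\theta\in[0,1]$. It follows that
$$\sum_i\phi(f_i(s))\ge\rho\,\phi(s)-\rho s_0^\beta$$
and
$$\phi(S)\ge\phi(X_{i^*})-\sum_{i\ne i^*}\phi(X_i)\ge\sum_i\phi(X_i)-2n\,\phi(Y).$$

By tightness there is $t_0>0$ such that $2n^3Kg_\mu(t)^\kappa\le\eta$ for all $t\ge t_0$ and $\mu\in\mathcal M$. Fix $\mu\in\mathcal M$ and put $J=\int\phi\,d\mu<\infty$. By (4.1),
$$2n\,\mathbb E[\phi(Y)]=2n\int_0^R\mathbb P(Y>t)\,\beta t^{\beta-1}\,dt\le2nt_0^\beta+\eta J .$$
Combining these bounds with $\mu\ge(1-\varepsilon_0)T\mu$ gives
$$J\ge(1-\varepsilon_0)\,\mathbb E[\phi(S)]\ge(1-\varepsilon_0)\big((\rho-\eta)J-\rho s_0^\beta-2nt_0^\beta\big).$$

The coefficient of $J$ on the right exceeds one. Hence $J\le c$ for a constant $c$ independent of $R$ and $\mu$. Letting $R\to\infty$, Markov's inequality yields $g_\mu(t)\le ct^{-\beta}$. By (4.1), $\mathbb P(Y^\mu>t)=O(t^{-\beta(1+\kappa)})$ uniformly on $\mathcal M$. Since $\beta(1+\kappa)>1$, the family is uniformly integrable. ∎

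### A.ii Proof of Lemma 4.3

By reflection it suffices to treat the right tail. Write $\theta_i=\theta_i^+$ and $\overline F=\overline F_\nu$.

*Step 1: removing the dependence.* For $t>0$, put
$$G(t)=\sum_i\int_{f_i(t)}^t\mathbb P(X_i>x)\,dx,\qquad R_t=\sum_i(X_i-t)^+-(S-t)^+ .$$
By (2.1), $D_\nu(t)=G(t)+\mathbb E[R_t]$. Comparing $(S-t)^+$ with $(X_{i^*}-t)^+$ gives $|R_t|\le2(n-1)Y$. Also $R_t\to0$ pointwise. By dominated convergence, $D_\nu(t)-G(t)\to0$.

*Step 2: reduction to a convolution.* Let $h(y)=e^y\,\overline F(e^y)$. This function is bounded under either side of the claimed equivalence. That is clear if $t\overline F(t)$ converges. If instead $D_\nu(t)\to d$, then the bound
$$G(t)\ge\big(t-f_1(t)\big)\,\mathbb P(X_1>t)$$
gives $\mathbb P(X_1>t)=O(1/t)$. Hence $\overline F(s)=\mathbb P(X_1>f_1(s))=O(1/s)$.

Fix $\gamma>1$ close to one. For large $x$, both $f_i(x)/(\theta_ix)$ and $\theta_if_i^{-1}(x)/x$ lie in $[1/\gamma,\gamma]$. Since $\mathbb P(X_i>x)=\overline F(f_i^{-1}(x))$, the $i$-th term of $G(t)$ lies, for large $t$, between
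$$\frac{\theta_i}\gamma\int_{\gamma^2t}^{\gamma t/\theta_i}\overline F(s)\,ds\qquad\text{and}\qquad\gamma\theta_i\int_{t/\gamma^2}^{t/(\gamma\theta_i)}\overline F(s)\,ds .$$
Because $h$ is bounded, both expressions differ from $\theta_i\int_t^{t/\theta_i}\overline F(s)\,ds$ by $O(\gamma-1)$, uniformly in $t$. As $\gamma$ is arbitrary, we obtain, for $y\to\infty$,
$$D_\nu(e^y)=\int_{\mathbb R}h(y+v)\,k(v)\,dv+o(1),\qquad k=\sum_i\theta_i\mathbf 1_{[0,\,-\log\theta_i]} .$$
Here $\int k=H_+$. Thus $h(y)\to d/H_+$ implies $D_\nu(t)\to d$.

*Step 3: the converse.* We use the Tauberian theorem of Wiener (1932). It states that if $h$ is bounded, $k\in L^1(\mathbb R)$ has a nowhere vanishing Fourier transform, and $\int h(y+v)k(v)\,dv\to L\int k$ as $y\to\infty$, then the same limit relation holds with $k$ replaced by any function in $L^1(\mathbb R)$.

The Fourier transform of our kernel equals $H_+$ at zero. At $\xi\ne0$ it equals
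$$\frac1{\mathrm i\xi}\Big(\sum_j\theta_je^{-\mathrm i\xi\log\theta_j}-1\Big).$$
This vanishes only if every $\xi\log\theta_j$ belongs to $2\pi\mathbb Z$, which Assumption 4.1(c) excludes.

Suppose now that $D_\nu(t)\to d$, and put $L=d/H_+$. By Wiener's theorem, the averages of $h$ over $[y,y+\delta]$ and over $[y-\delta,y]$ tend to $L$ for every $\delta>0$. Monotonicity of $\overline F$ gives $h(y+v)\le e^vh(y)$ for $v\ge0$. Therefore
$$e^{-\delta}L\le\liminf_{y\to\infty}h(y)\le\limsup_{y\to\infty}h(y)\le e^\delta L .$$
Letting $\delta\downarrow0$ completes the proof. ∎
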